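\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\CB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\WW}{\mathsf W}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}

\title{The complexity of convex diffusion alignment:\\ universal envelopes, singular values, and lower bounds}
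\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
KL alignment of a diffusion model with base law $p$ is the task of sampling from $q(x)\propto p(x)e^{r(x)}$, given the scores of $p$. Let $r(x)=f(Ax)$, where $f$ is convex and $L$-Lipschitz on a ball of radius $R$ in $\RR^k$. Moitra, Risteski and Rohatgi gave a sampler with error $\epsilon$ whose running time is polynomial in $(1+4LR)^k$ and $1/\epsilon$. Under the same assumptions, we give a sampler with running time $(1+O(LR/k))^{k/2}$, times a factor that is polynomial in the dimensions and polylogarithmic in all other parameters, including $1/\epsilon$. It uses only values of $f$, at points chosen in advance, because a single mixture of linear tilts serves as a proposal for all convex $L$-Lipschitz $f$. The exponent $k/2$ is optimal, even with adaptive gradient queries and unlimited computation. More generally, our running time is an explicit product over the singular values of $A$. It requires no bound on the rank, and it determines the complexity up to a polynomial for every matrix $A$.
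\end{abstract}

\section{Introduction}

A pre-trained diffusion model is often steered at inference time toward outputs that score well under a reward $r$. If the model samples from $P$ and departures from $P$ are penalized in KL divergence, the law to be sampled is
\[
 \operatorname*{arg\,max}_Q\ \EE_Q[r]-\mathrm{KL}(Q\|P),
 \qquad\text{that is,}\qquad Q(dx)\propto e^{r(x)}P(dx).
\]
The regularization strength has been absorbed into $r$.

Moitra, Risteski and Rohatgi \cite[Theorem 3.1]{MRR26b} proved that this task is tractable for convex rewards of low dimension. Suppose that $P$ is supported in the ball of radius $C$ in $\RR^d$, and that $r(x)=f(Ax)$ with $A\in\RR^{k\times d}$ and $f$ convex and $L$-Lipschitz. Put $R=\|A\|_{\op}C$. From exact scores of $P$ and a first-order oracle for $f$, they obtain Wasserstein error $\epsilon$ in time
\[
 \poly\big(d,\,k,\,C,\,L,\,\|A\|_{\op},\,\epsilon^{-1},\,(1+4LR)^k\big).
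\]
Their algorithm builds an envelope from the tangent planes of $f$ on a net, which must have at least $(2LR)^k$ points. This leaves open the true dependence on $k$, $LR$ and $\epsilon$, and whether the rank is the right parameter.

We show that the cost is governed by the singular values $\alpha_1\ge\alpha_2\ge\cdots$ of $A$, through
\begin{equation}\label{eq:M}
 M:=\prod_{j\ge1}\max\Big\{1,\frac{c_0\beta_j}{j}\Big\}^{1/2},
 \qquad \beta_j:=LC\alpha_j .
\end{equation}
Here $c_0=32\pi e^7$; we have not optimized constants. One always has $M\le(1+ec_0LR/k)^{k/2}$.

\begin{itemize}[leftmargin=*]
\item \textbf{A faster sampler from a universal envelope.}
We sample in time
\[
 M\cdot\poly\big(d,\,k,\,\log(2+LR),\,\log(2C/\epsilon)\big)
\]
(Theorem~\ref{thm:main}). Thus a polynomial in $(1+4LR)^k$ is replaced by a single factor $(1+O(LR/k))^{k/2}$, and the dependence on the accuracy improves exponentially. Gradients of the reward are no longer needed.

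The starting point is that every convex tilt of $P$ lies below the pointwise maximum of the \emph{normalized} linear tilts of $P$. This envelope does not depend on $f$. We discretize it with a grid on the \emph{sum} of a tilt vector and the mean of the tilted law, which is what halves the exponent. Neighboring tilts in this grid are close in KL divergence, so each normalizing constant can be obtained from a neighboring one with polylogarithmically many score queries.

\item \textbf{Lower bounds for every matrix.}
For every $A$ with $M$ larger than an absolute constant, every sampler needs $M^{\Omega(1)}$ first-order reward queries, even at constant accuracy and with $P$ known. If $A$ has $k$ equal singular values and $\kappa=LR/k$ is large, it needs $(\Omega(\kappa/\log\kappa))^{k/2}$ queries (Corollary~\ref{cor:lower}). We also determine the number of reward queries more finely, up to a constant rescaling of $L$ and the polynomial factor above (Theorem~\ref{thm:queries}).
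\end{itemize}

Up to that polynomial factor, the worst-case complexity is therefore $(LR)^{k/2}$ for each fixed $k$, and $(LR/k)^{(1/2+o(1))k}$ uniformly in $k$ as $LR/k\to\infty$.

\subsection{Related work}

Much of the theory of steering concerns posterior sampling, where both hardness results \cite{GJPPX24} and algorithms under additional assumptions \cite{BH24} are known. For an arbitrary bounded base law, \cite{MRR26a} show that linear tilts can be sampled from the scores, and use this to treat low-rank positive semidefinite quadratic rewards. The closest work is \cite{MRR26b}, discussed above. We keep its model, and its plan of proposing from a mixture of linear tilts and then correcting the proposal. The mixture, the computation of its normalizers and the correction are different here. For a single linear tilt we use the high-accuracy sampler of Chen, Chewi, Daskalakis and Rakhlin \cite{CCDR26} as a black box.

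Koehler, Lee and Risteski \cite{KLR22} give high-accuracy samplers for approximately low-rank Ising models. They also treat the large eigenvalues separately, and for negative spikes they select a tilt by minimizing a log-partition function plus a quadratic. We solve the same kind of problem at each grid point.

Several of our tools are classical. The exponent $k/2$ is familiar from polytope approximation \cite{Dud74,BI75}, and our grid adapts that construction to a log-partition function by means of Minty's parametrization of a monotone map \cite{Min62}. Our hard instances use disjoint caps, as do entropy lower bounds for convex sets and functions \cite{Dud74,Bro76}. The pointwise maximum of a family of densities is Shtarkov's envelope from universal coding \cite{Sht87}. Its mass is known asymptotically for regular parametric families \cite{Ris96}, and has been studied non-asymptotically for Gaussian location families, including those indexed by ellipsoids \cite{Mou23}. We need a constructive bound that holds for every bounded base law. Finally, the correction step is the independence Metropolis sampler \cite{MT96}.

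\section{Preliminaries}

\subsection{General preliminaries}

\paragraph{Basic notation.}
Norms of vectors are Euclidean unless marked otherwise, and $\CB_d(C)$ is the closed centered ball of radius $C$ in $\RR^d$. We write $\TV$, $\WW_1$ and $\WW_2$ for total variation and Wasserstein distances. For laws on $\CB_d(C)$,
\begin{equation}\label{eq:metrics}
 \WW_1\le 2C\cdot\TV,\qquad \WW_1^2\le\WW_2^2\le 2C\cdot\WW_1 .
\end{equation}
The notation $O^*(\cdot)$ hides a factor $\poly(d,k,\log(2+LR),\log(2C/\epsilon))$, where the polynomial is universal.

\paragraph{Diffusion oracle access.}
Our assumptions on $P$ are those of \cite{MRR26b}. For $\sigma\in(0,1)$, let $\bar\sigma=\sqrt{1-\sigma^2}$, and let $p_\sigma$ be the density of $\bar\sigma X+\sigma Z$ for independent $X\sim P$ and standard Gaussian $Z$.

\begin{assumption}[Bounded support]\label{ass:support}
$P$ is supported on $\CB_d(C)$, where $C\ge1$ is given.
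\end{assumption}

\begin{assumption}[Score oracle]\label{ass:score}
An oracle returns $\nabla\log p_\sigma(z)$ on input $(\sigma,z)\in(0,1)\times\RR^d$.
\end{assumption}

Time is measured in the real-arithmetic model. Oracle calls, elementary functions, rounding, and uniform or Gaussian draws have unit cost, and a singular value decomposition of $A$ is available.

\paragraph{Rewards.}
Fix $A\in\RR^{k\times d}$ and $L>0$, and let $R=\|A\|_{\op}C$. Call $f$ \emph{admissible} if it is convex and $L$-Lipschitz on an open convex set containing $\CB_k(R)$. Its subgradients then exist and have norm at most $L$. We write
\[
 r(x)=f(Ax),\qquad Z_f=\EE_P[e^{r}],\qquad Q_f(dx)=Z_f^{-1}e^{r(x)}P(dx).
\]
A \emph{value query} at $u\in\CB_k(R)$ returns $f(u)$. A \emph{first-order query} also returns a subgradient at $u$.

\subsection{Balanced coordinates and linear tilts}\label{sec:coords}

Write $A=\sum_j\alpha_jb_ja_j^\top$ with $(a_j)$ and $(b_j)$ orthonormal, and put $\alpha_j=0$ for $j>\rank A$. Note that $\beta_1=LR$. For $0\le n\le\rank A$, define an ellipsoid $\cE\subset\RR^n$ and a linear map $B:\RR^d\to\RR^n$ by
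\[
 \cE=\Big\{y:\sum_{j\le n}y_j^2/\beta_j\le1\Big\},\qquad
 (Bx)_j=\frac{\sqrt{\beta_j}}{C}\ip{a_j}{x}.
\]
Then $B$ maps $\CB_d(C)$ onto $\cE$, and $\|B\|_{\op}\le\sqrt{\beta_1}/C$. With this scaling, the slopes of the reward lie in $\cE$ as well.

\begin{lemma}[Slopes in balanced coordinates]\label{lem:slope}
For every admissible $f$ and $x\in\CB_d(C)$, there is $\theta\in\cE$ such that
\[
 r(x')\ge r(x)+\ip{\theta}{B(x'-x)}-2\beta_{n+1}\qquad\text{for all }x'\in\CB_d(C).
\]
\end{lemma}

The proof is in Appendix~\ref{a:prelims}.

\begin{definition}[Linear tilts]
For $\theta\in\RR^n$, let
\[
 \Lambda(\theta)=\log\EE_P\,e^{\ip{\theta}{BX}},\qquad
 \ell_\theta(x)=\ip{\theta}{Bx}-\Lambda(\theta),\qquad
 P_\theta(dx)=e^{\ell_\theta(x)}P(dx).
\]
\end{definition}

The gradient and Hessian of $\Lambda$ are the mean and covariance of $BX$ under $P_\theta$. Hence $\nabla\Lambda(\theta)\in\cE$ and $0\preceq\nabla^2\Lambda(\theta)\preceq\beta_1I$.

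\section{Convex KL alignment via a universal envelope}\label{sec:upper}

\begin{theorem}[Convex KL alignment]\label{thm:main}
Suppose Assumptions~\ref{ass:support} and~\ref{ass:score} hold, let $A\in\RR^{k\times d}$ be arbitrary, and let $\epsilon\in(0,1)$. For every admissible $f$, Algorithm~\ref{alg:main} runs in time $O^*(M)$ and outputs a point of $\CB_d(C)$ whose law $\widehat Q$ satisfies $\WW_2(\widehat Q,Q_f)\le\epsilon$. It accesses $f$ only through $O(M\log(2C/\epsilon))$ value queries, at points that do not depend on $f$. Moreover,
\[
 M\le\Big(1+\frac{ec_0LR}{k}\Big)^{k/2}.
\]
\end{theorem}

We describe the four ingredients here and prove them, along with the theorem, in Appendix~\ref{a:upper}. In this section and that appendix, we take
\[
 n:=\#\{j\ge1:\beta_j\ge j\},\qquad\text{so that}\qquad
 \CB_n(\sqrt n)\subseteq\cE\quad\text{and}\quad\beta_{n+1}<n+1 .
\]
If $n=0$, then $\RR^n$ is a single point, the only tilt is $P$, and the grid and labels below are trivial.

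The first ingredient is an envelope that is the same for all rewards.

\begin{lemma}[Universal envelope]\label{lem:envelope}
For every admissible $f$ and $x\in\CB_d(C)$,
\[
 r(x)-\log Z_f\le\max_{\theta\in\cE}\ell_\theta(x)+2n+2 .
\]
\end{lemma}

The second replaces $\cE$ by a finite set of tilts, and assigns to each $x$ a tilt that nearly attains the maximum. The assignment is randomized so that its law varies continuously with $x$.

\begin{definition}[Grid and labels]\label{def:grid}
Let $G=\mathbb Z^n\cap3\cE$. For each $w\in G$, fix $\theta_w\in4\cE$ with
\[
 \|\theta_w+\nabla\Lambda(\theta_w)-w\|\le\tfrac12 .
\]
For $y\in\RR^n$, let $\hat\theta(y)\in\cE$ maximize $\ip{\theta}{y}-\Lambda(\theta)$ over $\cE$ to within additive error $1$, chosen by a fixed deterministic rule. The \emph{label} $J(x)$ of $x\in\CB_d(C)$ is generated as follows. Draw $\xi$ uniformly from $[-\zeta,\zeta]^n$, where $\zeta=1/(2\sqrt{n\beta_1})$. Set $y=Bx+\xi$, and round $\hat\theta(y)+y$ to a nearest point of $\mathbb Z^n$.
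\end{definition}

\begin{lemma}[Properties of the grid]\label{lem:grid}
The points $\theta_w$ exist. Each $\theta_w$ and each label can be computed in time $O^*(1)$ from an oracle for $\nabla\Lambda$. For all $x,x'\in\CB_d(C)$ and $w,w'\in G$:
\begin{enumerate}[label=(\alph*)]
\item $|G|\le\prod_{j\le n}(32\pi e\beta_j/j)^{1/2}$.
\item Always $J(x)\in G$ and $\ell_{\theta_{J(x)}}(x)\ge\max_{\theta\in\cE}\ell_\theta(x)-n-2$.
\item The laws of $J(x)$ and $J(x')$ are within $n\beta_1\|x-x'\|/C$ in total variation.
\item If $\|w-w'\|=1$, then $\ip{\theta_w-\theta_{w'}}{\nabla\Lambda(\theta_w)-\nabla\Lambda(\theta_{w'})}\le1$.
\end{enumerate}
\end{lemma}

The inner product in (d) is the symmetrized KL divergence between the two tilts. The third ingredient says that this bound alone makes the ratio of their normalizers cheap to compute.

\begin{lemma}[Normalizers of nearby tilts]\label{lem:quadrature}
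Suppose $\ip{\theta'-\theta}{\nabla\Lambda(\theta')-\nabla\Lambda(\theta)}\le1$, and let $\gamma\in(0,1/2)$. Then $\Lambda(\theta')-\Lambda(\theta)$ can be computed deterministically to within $\gamma$, using $O(\log^2(1/\gamma))$ evaluations of $\nabla\Lambda$ and $\poly(n,\log(1/\gamma))$ further time.
\end{lemma}

The last ingredient is the correction. Since $Z_f$ is unknown, we use the following Metropolis rule, called \textsc{Select}. Given points $X_0,\dots,X_T$ with weights $\Omega_0,\dots,\Omega_T\ge0$, start with $i=0$. For $s=1,\dots,T$, replace $i$ by $s$ with probability $\min\{1,\Omega_s/\Omega_i\}$, read as $1$ if $\Omega_i=0$. Return $X_i$.

\begin{lemma}[Selection from approximate samples]\label{lem:select}
For each $w$ in a finite set, let $\mu_w$ be a law on $\CB_d(C)$, and let $h_w:\CB_d(C)\to\RR$ and $\chi_w:\CB_d(C)\to[0,1]$ be $\Gamma$-Lipschitz. A \emph{candidate} consists of a uniform $w$, a point $X\sim\mu_w$, and a bit $I\sim\mathrm{Ber}(\chi_w(X))$. Its weight is $\Omega=Ie^{h_w(X)}$. Suppose that $\EE\Omega>0$ and $\Omega\le K\,\EE\Omega$ almost surely, and define
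\[
 \pi(S)=\EE[\Omega\mathbf 1\{X\in S\}]/\EE\Omega .
\]
Run \textsc{Select} on $T+1$ independent candidates, generated with each $\mu_w$ replaced by a law $\hat\mu_w$ on $\CB_d(C)$ satisfying $\WW_1(\hat\mu_w,\mu_w)\le\delta$. Then the output law $\hat\pi$ satisfies
\[
 \WW_1(\hat\pi,\pi)\le2Ce^{-T/K}+(T+1)^2(1+2C\Gamma)\delta .
\]
\end{lemma}

\begin{algorithm}[t]
\caption{\textsc{UniversalConvexTiltSampler}}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} score oracle for $P$, matrix $A$, value oracle for $f$, parameters $L,C,\epsilon$.
\State Set $\eta\gets\epsilon^2/(18C^2)$. Replace $P$ by the law proportional to $e^{-\eta\|x\|^2/(2C^2)}P(dx)$.\label{line:damp}
\State List $G$ and compute $\theta_w$ for each $w\in G$.
\State Compute $\widehat\Lambda_w$ within $\eta$ of $\Lambda(\theta_w)-\Lambda(\theta_0)$ for each $w\in G$, along a spanning tree.\label{line:tree}
\State Set $K\gets e^{3n+5}|G|$ and $T\gets\lceil K\log(1/\eta)\rceil$.
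\State Set $\Gamma\gets(n+5)\beta_1/C$ and $\delta\gets C\eta/\big((T+1)^2(1+2C\Gamma)\big)$.
\For{$s=0,\dots,T$}
 \State Draw $w$ uniformly from $G$, and draw $X_s\in\CB_d(C)$ from a law within $\delta$ of $P_{\theta_w}$ in $\WW_1$.
 \State Draw a label $J(X_s)$ and set $\omega_s\gets\mathbf 1\{J(X_s)=w\}\exp\big(\widehat\Lambda_w-\ip{\theta_w}{BX_s}\big)$.
\EndFor
\State Query $f(AX_0),\dots,f(AX_T)$ and set $\Omega_s\gets\omega_se^{f(AX_s)}$.
\State \Return $\textsc{Select}\big((X_s,\Omega_s)_{s=0}^T\big)$.
\end{algorithmic}
\end{algorithm}

\paragraph{Proof overview for Theorem~\ref{thm:main}.}
The slight damping in line~\ref{line:damp} makes $\nabla\Lambda$ exactly computable from one score query. A candidate has nonzero weight only if its label names the tilt from which it was drawn. The label probabilities sum to one at every $x$, so the weighted law of a candidate is essentially $Q_f$. Lemmas~\ref{lem:envelope} and~\ref{lem:grid} bound each weight by $K=O(M)$ times the mean weight, so about $K$ candidates suffice. The labels also spare us from evaluating the density of the whole mixture, which would cost another factor $|G|$.

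\begin{remark}[Rewards of full rank]
The quantity $M$ can be small when $\rank A=d$. Since
\begin{equation}\label{eq:product}
 \prod_{j\ge1}\max\{1,a/j\}=\max_{m\ge0}\frac{a^m}{m!}\le e^a\qquad(a>0),
\end{equation}
we have $M=\poly(d)$ if $O(1)$ of the $\beta_j$ are polynomial in $d$ and the others are $O(\log d)$. If $\alpha_j\le\|A\|_{\op}j^{-b}$ with $b>0$, then $\log M\le\frac{1+b}{2}(c_0LR)^{1/(1+b)}$, whatever $k$ and $d$ are.
\end{remark}

\section{Optimality via the number of reward queries}\label{sec:lower}

For $t>0$, define the nonincreasing function
\[
 \cN(t):=\prod_{j\ge1}\max\{1,\beta_j/t\}^{1/2}.
\]
The next theorem says that the number of reward queries needed is, in effect, the solution of $N=\cN(\Theta(\log N))$.

\begin{theorem}[Reward query complexity]\label{thm:queries}
Fix $A$, $L$, $C$ and an integer $N\ge2$.
\begin{enumerate}[label=(\alph*)]
\item Suppose $N\le\cN(81\log(18N))$. Then there is a finitely supported $P$ on $\CB_d(C)$ with the following property. Every randomized algorithm that achieves $\WW_2(\widehat Q,Q_f)\le C/10$ for all admissible $f$ makes at least $N/2$ first-order queries in the worst case, even if it is given $P$ explicitly.
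\item Suppose $N\ge\cN(\frac1{63}\log N)$. Then under Assumptions~\ref{ass:support} and~\ref{ass:score}, for every $\epsilon\in(0,1)$, an algorithm making $O^*(N)$ first-order queries achieves $\WW_2(\widehat Q,Q_f)\le\epsilon$ for all admissible $f$.
\end{enumerate}
\end{theorem}

For (a), we raise one of many tangent planes of a reward that is quadratic on the support. The raised cap carries most of the target mass, but a query can test only one possible location for it. For (b), we learn $f$ to within about $\log N$ and then apply Theorem~\ref{thm:main} to the approximation. Part (b) counts reward queries only, and makes no claim about time. The proofs, and that of the following consequence, are in Appendix~\ref{a:lower}.

\begin{corollary}[Near-optimality of Theorem~\ref{thm:main}]\label{cor:lower}
Let $q$ be the worst-case number of first-order queries of an algorithm that, for given $A$, $L$ and $C$, achieves $\WW_2$ error $1/10$ for all $P$ on $\CB_d(C)$ and all admissible $f$.
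\begin{enumerate}[label=(\alph*)]
\item Let $c_1=1/(81c_0)$. If $M^{c_1}\ge36$, then $q\ge M^{c_1}/72$.
\item If $\alpha_1=\dots=\alpha_k$ and $\kappa:=LR/k\ge10^4$, then $q\ge\frac14\big(\frac{\kappa}{81\log\kappa}\big)^{k/2}$.
\end{enumerate}
\end{corollary}

\section{Conclusion}

The cost of KL alignment to a black-box convex reward $f(Ax)$ is determined, up to a polynomial, by the product \eqref{eq:M}, and its worst-case exponent in dimension $k$ is $k/2$. This exponent is attained by a sampler that generates all of its candidates before consulting the reward.

For large $\kappa=LR/k$, our upper and lower bounds on the running time still differ by a factor $(O(\log\kappa))^{k/2}$. By Theorem~\ref{thm:queries}(b), counting reward queries cannot remove this logarithm from the lower bound, and we do not know whether a faster algorithm exists. Also, like \cite{MRR26b}, we have assumed exact scores throughout.

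\appendix

\section{Deferred preliminaries}\label{a:prelims}

We use two results from the literature.

\begin{theorem}[High-accuracy diffusion sampling \cite{CCDR26}]\label{thm:ccdr}
Let $\mu$ be a law on $\RR^d$ with $\EE_\mu\|X\|^2\le C^2$, where $C\ge1$, and let $\delta\in(0,1)$. There is an algorithm that uses the exact scores of the noised versions of $\mu$ and outputs a sample from a law $\hat\mu$ such that $|\EE_{\hat\mu}\varphi-\EE_\mu\varphi|\le\delta$ for all $1$-Lipschitz $\varphi$ with $|\varphi|\le1$. With probability at least $1-\delta$, it runs in time $\poly(d,\log(2C/\delta))$.
\end{theorem}

\begin{theorem}[Ellipsoid method; see {\cite[Section 2.2]{Bub15}}]\label{thm:ellipsoid}
Let $\phi$ be convex on a neighborhood of an ellipsoid $\mathcal K\subset\RR^m$, with $\max_{\mathcal K}\phi-\min_{\mathcal K}\phi\le V$, and let $\gamma>0$. The ellipsoid method (bisection if $m=1$) queries subgradients at $O(m^2\log(2+V/\gamma))$ points of $\mathcal K$, in time polynomial in this bound. Each point is determined by $\mathcal K$, $V$, $\gamma$ and the earlier subgradients. At least one of the points has value at most $\min_{\mathcal K}\phi+\gamma$.
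\end{theorem}

The next lemma is a form of the score identity for linear tilts from \cite{MRR26a}.

\begin{lemma}[Access to damped tilts]\label{lem:access}
For $\tau\ge0$ and $v\in\RR^d$, let $P^{\tau,v}(dx)\propto e^{\ip{v}{x}-\tau\|x\|^2/2}P(dx)$, and let $m(\tau,v)$ be its mean. If $\tau>0$, then $m(\tau,v)$ can be computed with one score query. Moreover, for $\delta\in(0,1)$, a law on $\CB_d(C)$ within $\delta$ of $P^{\tau,v}$ in $\WW_1$ can be sampled in time $\poly(d,\log(2C/\delta))$.
\end{lemma}

\begin{proof}
Differentiating the noised density under the integral shows that the score of $P^{\tau,v}$ at $(\sigma,z)$ is
\[
 \frac{1}{\sigma^2}\Big(\bar\sigma\,m\big(\tau+\bar\sigma^2/\sigma^2,\ v+\bar\sigma z/\sigma^2\big)-z\Big).
\]
The pair $(\bar\sigma^2/\sigma^2,\bar\sigma z/\sigma^2)$ ranges over all of $(0,\infty)\times\RR^d$. So the case $(\tau,v)=(0,0)$ gives $m$ on that set from one score of $P$. The general case then gives every score of $P^{\tau,v}$.

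Apply Theorem~\ref{thm:ccdr} with accuracy $\delta'=\delta/(3C)$, and let $\Pi$ be the projection onto $\CB_d(C)$. If $\varphi$ is $1$-Lipschitz with $\varphi(0)=0$, then $(\varphi\circ\Pi)/C$ is $1$-Lipschitz and bounded by $1$. By Kantorovich duality, the projected output has $\WW_1$ error at most $C\delta'$. Stopping and returning $0$ when the time bound is exceeded adds at most $2C\delta'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slope}]
Take $g\in\partial f(Ax)$ and set $\theta_j=\sqrt{\beta_j}\ip{b_j}{g}/L$ for $j\le n$. Since $\|g\|\le L$, we have $\theta\in\cE$. By convexity,
\[
 r(x')-r(x)\ge\ip{g}{A(x'-x)}
 =\ip{\theta}{B(x'-x)}+\sum_{j>n}\alpha_j\ip{b_j}{g}\ip{a_j}{x'-x}.
\]
By Cauchy--Schwarz, the last sum has absolute value at most $\alpha_{n+1}\cdot L\cdot2C=2\beta_{n+1}$.
\end{proof}

\section{Omitted proofs and technical lemmas for Section~\ref{sec:upper}}\label{a:upper}

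\subsection{Proofs of the main lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
Exponentiate the inequality of Lemma~\ref{lem:slope} and integrate over $x'\sim P$. This gives
\[
 \log Z_f\ge r(x)-\ip{\theta}{Bx}+\Lambda(\theta)-2\beta_{n+1}=r(x)-\ell_\theta(x)-2\beta_{n+1}
\]
for some $\theta\in\cE$. Now use $\beta_{n+1}<n+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
We may assume $n\ge1$, so $\beta_1\ge1$.

\emph{Existence and computation.}
The function $\phi_w(\theta)=\Lambda(\theta)+\frac12\|\theta-w\|^2$ is strongly convex, and its gradient $\theta+\nabla\Lambda(\theta)-w$ is $H$-Lipschitz with $H=1+\beta_1$. Its global minimizer $\theta^\star$ satisfies $\theta^\star=w-\nabla\Lambda(\theta^\star)\in4\cE$. Smoothness gives $\|\nabla\phi_w(\theta)\|^2\le2H(\phi_w(\theta)-\phi_w(\theta^\star))$. So any minimizer over $4\cE$ to within $1/(8H)$ can serve as $\theta_w$. Similarly, $\hat\theta(y)$ is a minimizer of $\Lambda(\theta)-\ip{\theta}{y}$ over $\cE$ to within $1$. In both problems, with $y=Bx+\xi$ in the second, the diameter and the gradient norms are $O(\sqrt{\beta_1})$. Lemma~\ref{lem:gradient-only} therefore solves both in time $O^*(1)$.

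\emph{Part (a).}
Since $\CB_n(\sqrt n)\subseteq\cE$, the cube $[-\frac12,\frac12]^n$ lies in $\frac12\cE$. The unit cubes centered at the points of $G$ thus have disjoint interiors and lie in $4\cE$. Using $\vol\CB_n(1)\le(2\pi e/n)^{n/2}$,
\[
 |G|\le\vol(4\cE)\le\prod_{j\le n}(32\pi e\beta_j/n)^{1/2}\le\prod_{j\le n}(32\pi e\beta_j/j)^{1/2}.
\]

\emph{Part (b).}
Write $\hat\theta=\hat\theta(y)$ and $w=J(x)$. We have $\|\xi\|\le1/(2\sqrt{\beta_1})\le\frac12$. So both $\xi$ and the rounding error lie in $\frac12\cE$, while $\hat\theta,Bx\in\cE$. Hence $w\in G$.

Also $|\ip{\theta}{\xi}|\le\frac12$ for all $\theta\in\cE$, and therefore $\ell_{\hat\theta}(x)\ge\max_{\theta\in\cE}\ell_\theta(x)-2$. By the concavity of $\theta\mapsto\ell_\theta(x)$ and the inequality $\ip{a}{b}\le\frac14\|a+b\|^2$,
\[
 \ell_{\hat\theta}(x)-\ell_{\theta_w}(x)
 \le\ip{\hat\theta-\theta_w}{Bx-\nabla\Lambda(\theta_w)}
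 \le\tfrac14\big\|(\hat\theta+Bx)-(\theta_w+\nabla\Lambda(\theta_w))\big\|^2 .
\]
The point $\hat\theta+Bx$ is within $\frac12\sqrt n+\frac12$ of $w$, and $\theta_w+\nabla\Lambda(\theta_w)$ is within $\frac12$ of $w$. So the right side is at most $\frac14(\frac12\sqrt n+1)^2\le n$.

\emph{Part (c).}
The label is a deterministic function of $y$. The laws of $Bx+\xi$ and $Bx'+\xi$ are uniform on translates of a cube of side $2\zeta$. Their total variation distance is at most
\[
 \frac{\|B(x-x')\|_1}{2\zeta}\le\sqrt{n\beta_1}\cdot\sqrt n\cdot\frac{\sqrt{\beta_1}}{C}\|x-x'\| .
\]

\emph{Part (d).}
The sum of the two vectors in the inner product has norm at most $\|w-w'\|+1=2$. Apply $\ip{a}{b}\le\frac14\|a+b\|^2$ again.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quadrature}]
Let $\lambda(s)=\Lambda(\theta+s(\theta'-\theta))$. We must approximate $\int_0^1\lambda'$. Each value of $\lambda'$ costs one evaluation of $\nabla\Lambda$. The function $\lambda'$ is nondecreasing, and $\lambda'(1)-\lambda'(0)\le1$ by hypothesis.

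We first bound the higher derivatives of $\lambda$. Fix $s\in(0,1)$ and let $\rho=\min\{s,1-s\}$. Define the entire function
\[
 F(z)=\EE\exp\big(z(\ip{\theta'-\theta}{BX}-\lambda'(s))\big),\qquad X\sim P_{\theta+s(\theta'-\theta)} .
\]
It satisfies $F(0)=1$ and $F'(0)=0$. For real $u$ with $|u|\le\rho$,
\[
 \log F(u)=\lambda(s+u)-\lambda(s)-u\lambda'(s)\le|u|\le\tfrac12 .
\]
Thus $|F(z)|\le F(\operatorname{Re}z)<2$ for complex $|z|\le\rho$. The maximum principle applied to $(F(z)-1)/z^2$ gives $|F(z)-1|\le3|z|^2/\rho^2$ there. On the disc $|z|\le\rho/3$ this is at most $1/3$, so $\log F$ is analytic and bounded by $1$ on that disc. Cauchy's estimate yields
\[
 |\lambda^{(q+1)}(s)|\le(q+1)!\,(3/\rho)^{q+1}\qquad(q\ge1).
\]

Partition $[\gamma/4,1-\gamma/4]$ into $O(\log(1/\gamma))$ intervals, each of length at most one sixth of its distance from $\{0,1\}$. Geometric progressions of ratio $7/6$ starting from the two ends achieve this. On an interval of length $h$ at distance $\rho$ from $\{0,1\}$, replace $\lambda'$ by its interpolating polynomial at $q$ distinct points of the interval. By the Lagrange remainder formula, the integral changes by at most
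\[
 h\cdot\frac{h^q}{q!}\cdot(q+1)!\,(3/\rho)^{q+1}\le(q+1)2^{-q-1}.
\]
For a suitable $q=O(\log(1/\gamma))$, these errors sum to at most $\gamma/2$. On each of the two end intervals of length $\gamma/4$, replace $\lambda'$ by its value at one point of the interval. Since $\lambda'$ varies by at most $1$, this costs at most $\gamma/4$ each.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
For exact candidates we follow \cite{MT96}. Let $\nu$ be the law of a candidate, and let $\tilde\pi=(\Omega/\EE\Omega)\,\nu$, whose $X$-marginal is $\pi$. The candidate held by \textsc{Select} is a Markov chain with proposal law $\nu$. Its acceptance probability $a(c,c')$ satisfies
\[
 \Omega(c)\,a(c,c')=\min\{\Omega(c),\Omega(c')\},\qquad a(c,c')\ge\frac{\Omega(c')}{K\,\EE\Omega}.
\]
By the first relation, $\tilde\pi$ is reversible and hence stationary. By the second, each transition law dominates $\tilde\pi/K$. After $T$ steps the chain is therefore within $(1-1/K)^T\le e^{-T/K}$ of $\tilde\pi$ in total variation. By \eqref{eq:metrics}, the exact run has $\WW_1$ error at most $2Ce^{-T/K}$.

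Now couple the exact and approximate runs. Use the same indices $w$, and couple the points independently over $s$ so that $\EE\|X_s-\widehat X_s\|\le\delta$. Let $\Delta=\sum_s\|X_s-\widehat X_s\|$, and condition on all indices and points. Generate the bits and the acceptance decisions from uniform variables shared by the two runs.

Some bit differs with probability at most $\Gamma\Delta$. Suppose that all bits agree and that both runs hold index $i$ before step $s$. If $I_i=0$ or $I_s=0$, the two acceptance probabilities are equal. Otherwise, since $t\mapsto\min\{1,e^t\}$ is $1$-Lipschitz, they differ by at most
\[
 \Gamma\big(\|X_s-\widehat X_s\|+\|X_i-\widehat X_i\|\big)\le\Gamma\Delta .
\]
So the final indices differ with probability at most $(T+1)\Gamma\Delta$. The outputs are within $\Delta$ if the indices agree, and within $2C$ in any case. Their expected distance is at most $(1+2C(T+1)\Gamma)\,\EE\Delta$, and $\EE\Delta\le(T+1)\delta$.
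\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $Q^\circ$ denote the target for the original base law. From now on $P$, $\Lambda$, $P_\theta$ and $Z_f$ refer to the damped law of line~\ref{line:damp}, which is also supported on $\CB_d(C)$. Apply Lemma~\ref{lem:access} to the original law, with $\tau=\eta/C^2$ and $v=B^\top\theta$. It provides the required samplers for $P_\theta$, and it gives $\nabla\Lambda(\theta)=B\,m(\tau,B^\top\theta)$ from one score query.

\emph{Preprocessing.}
Define the parent of $w\in G\setminus\{0\}$ by moving its first nonzero coordinate one step toward $0$. The parent lies in $G$, so this defines a spanning tree rooted at $0$, and a traversal lists $G$ in time $O^*(|G|)$. By Lemma~\ref{lem:grid}(d), we can apply Lemma~\ref{lem:quadrature} to every edge with $\gamma=\eta/|G|$. Accumulating the results from the root implements line~\ref{line:tree}:
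\[
 \widehat\Lambda_w=\Lambda(\theta_w)-\Lambda(\theta_0)+\varepsilon_w,\qquad|\varepsilon_w|\le\eta .
\]

\emph{The weights.}
Multiplying all weights by $e^{\Lambda(\theta_0)}$ does not affect \textsc{Select}. After doing so, we are in the setting of Lemma~\ref{lem:select}, with
\[
 \mu_w=P_{\theta_w},\qquad h_w=r-\ell_{\theta_w}+\varepsilon_w,\qquad\chi_w(x)=\Pr[J(x)=w].
\]
The function $r$ is $(\beta_1/C)$-Lipschitz, and $\ell_{\theta_w}$ is $(4\beta_1/C)$-Lipschitz because $\theta_w\in4\cE$. Together with Lemma~\ref{lem:grid}(c), this shows that $h_w$ and $\chi_w$ are $\Gamma$-Lipschitz. For an exact candidate,
\begin{equation}\label{eq:weighted}
 \EE[\Omega\mathbf 1\{X\in S\}]=\frac1{|G|}\int_Se^{r(x)}\sum_{w\in G}\chi_w(x)e^{\varepsilon_w}\,P(dx).
\end{equation}
Since $\sum_{w\in G}\chi_w(x)=1$, the inner sum lies in $[e^{-\eta},e^\eta]$. In particular $\EE\Omega\ge e^{-\eta}Z_f/|G|$. If $\chi_w(x)>0$, then Lemmas~\ref{lem:envelope} and~\ref{lem:grid}(b) give
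\[
 r(x)-\ell_{\theta_w}(x)\le\log Z_f+3n+4 .
\]
Hence $\Omega\le e^{3n+4+2\eta}|G|\,\EE\Omega\le K\,\EE\Omega$ almost surely.

\emph{Accuracy.}
By Lemma~\ref{lem:select} and the choices of $T$ and $\delta$, we have $\WW_1(\widehat Q,\pi)\le3C\eta$. By \eqref{eq:weighted} and the definition of the damping, $\pi(dx)\propto e^{u(x)}Q^\circ(dx)$ for a function $u$ with values in $[-3\eta/2,\eta]$. So $\pi\ge e^{-3\eta}Q^\circ$, and $\TV(\pi,Q^\circ)\le3\eta$. Using \eqref{eq:metrics},
\[
 \WW_1(\widehat Q,Q^\circ)\le9C\eta,\qquad\WW_2^2(\widehat Q,Q^\circ)\le18C^2\eta=\epsilon^2 .
\]

\emph{The bound on $M$.}
Let $a=c_0LR$. At most $k$ of the $\beta_j$ are nonzero, and each is at most $LR$. So $M^2\le\max_{0\le m\le k}a^m/m!$. For $1\le m\le k$,
\[
 \frac{a^m}{m!}\le\Big(\frac{ea}{m}\Big)^m\le\binom km\Big(\frac{ea}{k}\Big)^m\le\Big(1+\frac{ea}{k}\Big)^k .
\]
This proves the stated bound, and shows that $\log M=O^*(1)$.

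\emph{Running time.}
By Lemma~\ref{lem:grid}(a),
\[
 |G|\le K\le e^5\prod_{j\le n}(32\pi e^7\beta_j/j)^{1/2}\le e^5M .
\]
Thus $T+1=O(M\log(2C/\epsilon))$, and both $\log(1/\delta)$ and $\log(|G|/\eta)$ are $O^*(1)$. By Lemmas~\ref{lem:grid}, \ref{lem:quadrature} and~\ref{lem:access}, each grid point, tree edge and candidate costs $O^*(1)$. The total is $O^*(M)$. The reward is queried only at the $T+1$ points $AX_s$, which are generated without reference to $f$.
\end{proof}

\subsection{A technical lemma}

The scores give gradients of $\Lambda$ but not its values, so we need a way to recognize a good iterate of the ellipsoid method.

\begin{lemma}[Minimization from gradients alone]\label{lem:gradient-only}
Let $\phi:\RR^m\to\RR$ be convex with $H$-Lipschitz gradient. Let $\mathcal K$ be an ellipsoid of diameter $D$ on which $\|\nabla\phi\|\le U$. For $\gamma>0$, a deterministic algorithm using only $\nabla\phi$ finds $\theta\in\mathcal K$ with $\phi(\theta)\le\min_{\mathcal K}\phi+\gamma$, in time $\poly(m,\log(2+(UD+HD^2)/\gamma))$.
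\end{lemma}

\begin{proof}
Let $g(\theta)=\max_{\theta'\in\mathcal K}\ip{\nabla\phi(\theta)}{\theta-\theta'}$. This has a closed form, and convexity gives $g(\theta)\ge\phi(\theta)-\min_{\mathcal K}\phi$. Set $t=\min\{1,\gamma/(HD^2)\}$ and apply Theorem~\ref{thm:ellipsoid} with $V=UD$ and accuracy $t\gamma/2$. Let $\theta$ be a queried point achieving this accuracy, and let $\theta'$ attain $g(\theta)$. By smoothness,
\[
 -t\gamma/2\le\phi(\theta+t(\theta'-\theta))-\phi(\theta)\le-t\,g(\theta)+t^2HD^2/2 ,
\]
so $g(\theta)\le\gamma$. It suffices to return the queried point at which $g$ is smallest.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{a:lower}

In the first two proofs, $\cE$ and $B$ are as in Section~\ref{sec:coords}, for the value of $n$ chosen in the proof.

\begin{proof}[Proof of Theorem~\ref{thm:queries}(a)]
Let $t=\log(18N)$ and $n=\#\{j:\beta_j>81t\}$. Since $\cN(81t)\ge N\ge2$, we have $n\ge1$.

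\emph{The support.}
Consider the ellipsoid $\frac23\sqrt{\beta_1}\,e_1+\frac13\cE$, which is contained in $\cE$. The balls of radius $3\sqrt t$ around a maximal $3\sqrt t$-separated subset cover it. Comparing volumes, such a subset has at least
\[
 \prod_{j\le n}\frac{\sqrt{\beta_j}/3}{3\sqrt t}=\cN(81t)\ge N
\]
points. Let $Y\subset\cE$ consist of $N$ of them and their negatives. Every $y\in Y$ has $|y_1|\ge\sqrt{\beta_1}/3>3\sqrt t$, so $Y$ is $3\sqrt t$-separated and has $2N$ points. Put $x_y=C\sum_{j\le n}y_ja_j/\sqrt{\beta_j}$. Then $x_y\in\CB_d(C)$ and $Bx_y=y$. Also $\ip{a_1}{x_y}$ has the sign of $y_1$ and absolute value at least $C/3$.

\emph{The rewards.}
Define $S:\RR^k\to\RR^n$ by $(Su)_j=L\ip{b_j}{u}/\sqrt{\beta_j}$, so that $SA=B$. For $z\in\cE$ we have $\|S^\top z\|\le L$, so the affine function $\psi_z(u)=\ip{z}{Su}-\frac12\|z\|^2$ is $L$-Lipschitz. The functions
\[
 f_\circ=\max_{z\in\cE}\psi_z,\qquad f_y=\max\{f_\circ,\ \psi_y+t\}\quad(y\in Y)
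\]
are therefore admissible. The map $z\mapsto\psi_z(u)$ is $1$-strongly concave, and its maximizer $z(u)$ over $\cE$ is the projection of $Su$ onto $\cE$. As this maximizer is unique, $f_\circ$ is differentiable. Strong concavity also gives
\[
 f_\circ(u)-\psi_y(u)\ge\tfrac12\|z(u)-y\|^2 .
\]
If $\|z(u)-y\|\ge\frac32\sqrt t$, the right side exceeds $t$, and so $f_y=f_\circ$ in a neighborhood of $u$. For each $u$, this holds for all but at most one $y\in Y$.

\emph{The base law.}
Let $P$ give $x_y$ mass proportional to $e^{-f_\circ(Ax_y)}$. Since $z(Ax_{y'})=y'$, the difference $f_y-f_\circ$ equals $t$ at $Ax_y$ and vanishes at $Ax_{y'}$ for $y'\ne y$. Hence
\[
 Q_{f_y}(\{x_y\})=\frac{18N}{18N+2N-1}>0.9 .
\]

\emph{Counting queries.}
On input $f_y$, couple the output $\widehat X$ with $X\sim Q_{f_y}$ so that $\EE\|\widehat X-X\|^2\le C^2/100$. By Markov's inequality, $\Pr[\|\widehat X-X\|\ge C/3]\le0.09$. So for every $y\in Y$, the sign of $\ip{a_1}{\widehat X}$ equals that of $y_1$ with probability at least $0.81$.

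Suppose that the algorithm always makes at most $q$ queries. Fix its randomness and run it on $f_\circ$. For all but at most $q$ elements $y\in Y$, the run on $f_y$ receives the same answers and gives the same output. That output has the correct sign for at most $N$ elements of $Y$. Averaging over the randomness and a uniform $y$ gives $0.81\le(N+q)/(2N)$, so $q\ge N/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:queries}(b)]
Let $t=\frac25\log N$ and $n=\#\{j:\beta_j>t\}$. Let $G'$ be a maximal $\sqrt t$-separated subset of $2\cE$. The open balls of radius $\sqrt t/2$ around its points are disjoint and lie in $\frac52\cE$. Hence
\[
 |G'|\le\prod_{j\le n}(25\beta_j/t)^{1/2}\le\cN(t/25)\le N .
\]
For $w\in G'$, let $F_w(x)=f(Ax)+\frac12\|Bx-w\|^2$. For every admissible $f$, this function varies by at most $V=7\beta_1$ on $\CB_d(C)$. Run the ellipsoid method on each $F_w$ over $\CB_d(C)$ with $\gamma=1$. This takes $O^*(N)$ first-order queries in total.

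Let $\bar f$ be the maximum of all the tangent planes returned, and define $\bar F_w$ from $\bar f$ in the same way. The function $\bar f$ is admissible, and $\bar f\le f$ on $\CB_k(R)$. At each queried point, $\bar f$ equals $f$ and the returned vector is a subgradient of $\bar f$. So the run on $F_w$ is also a valid run on $\bar F_w$. One of its points $x^\star$ then satisfies $F_w(x^\star)=\bar F_w(x^\star)\le\min\bar F_w+1$, and therefore
\begin{equation}\label{eq:model}
 \min\bar F_w\ge\min F_w-1 ,
\end{equation}
where all minima are over $\CB_d(C)$.

Fix $x\in\CB_d(C)$, take $\theta$ from Lemma~\ref{lem:slope}, and choose $w\in G'$ within $\sqrt t$ of $\theta+Bx\in2\cE$. For $x'\in\CB_d(C)$ and $z=B(x'-x)$, using $\beta_{n+1}\le t$,
\[
 F_w(x')-F_w(x)\ge\ip{\theta+Bx-w}{z}+\tfrac12\|z\|^2-2t\ge-\tfrac52t=-\log N .
\]
With \eqref{eq:model}, this gives $\bar F_w(x)\ge F_w(x)-\log N-1$. Thus $h(x):=f(Ax)-\bar f(Ax)$ lies in $[0,1+\log N]$ on $\CB_d(C)$.

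Apply Lemma~\ref{lem:select} with a single index, $\mu=Q_{\bar f}$, $\chi=1$, this $h$, $\Gamma=2\beta_1/C$ and $K=eN$. Then $\pi=Q_f$. Choose $\eta$, $T$ and $\delta$ by the formulas in Algorithm~\ref{alg:main}. Since $\bar f$ is known, Theorem~\ref{thm:main} supplies the approximate samples from $Q_{\bar f}$ without querying $f$. The weights take $T+1=O^*(N)$ further queries. The output has $\WW_1$ error at most $3C\eta$, and hence $\WW_2$ error at most $\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
Since $C\ge1$, Theorem~\ref{thm:queries}(a) applies to the algorithm.

(a) Let $t=c_1\log M$. For each $j$,
\[
 \max\{1,c_0\beta_j/j\}\le\max\{1,\beta_j/(81t)\}\cdot\max\{1,81c_0t/j\}.
\]
By \eqref{eq:product}, $M\le\cN(81t)\,e^{81c_0t/2}=\cN(81t)\sqrt M$. The integer $N=\lfloor M^{c_1}/18\rfloor\ge2$ has $\log(18N)\le t$, so
\[
 N\le\sqrt M\le\cN(81t)\le\cN(81\log(18N)).
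\]
Hence $q\ge N/2\ge M^{c_1}/72$.

(b) Let $a=(\kappa/(81\log\kappa))^{k/2}$ and $N=\lfloor a\rfloor$. Since $\kappa\ge10^4$, we have $N\ge2$ and
\[
 \log(18N)\le\log18+\tfrac k2\log\kappa\le k\log\kappa .
\]
Here $\beta_1=\dots=\beta_k=k\kappa$, so $\cN(81\log(18N))\ge\cN(81k\log\kappa)=a\ge N$. Hence $q\ge N/2\ge a/4$.
\end{proof}

\end{document}
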